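\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bA}{\mathbb{A}}
\newcommand{\bB}{\mathbb{B}}
\newcommand{\bM}{\mathbb{M}}
\newcommand{\bQ}{\mathbb{Q}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\mA}{\mathbf{A}}
\newcommand{\mB}{\mathbf{B}}
\newcommand{\mC}{\mathbf{C}}
\newcommand{\mH}{\mathbf{H}}
\newcommand{\mP}{\mathbf{P}}
\newcommand{\mQ}{\mathbf{Q}}
\newcommand{\mS}{\mathbf{S}}
\newcommand{\mx}{\mathbf{x}}
\newcommand{\me}{\mathbf{e}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\Tr}{\operatorname{Tr}}

\begin{document}

\title{\LARGE\bf Nash Certainty Equivalence, Quadratic Master Solutions and Asymptotic Solvability: a short equivalence proof for LQ games with a major player}
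\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For finite horizon linear-quadratic (LQ) mean field games with a major player, Huang \cite{H21} proved that the Nash certainty equivalence (NCE) system is solvable exactly when the master equations have a quadratic solution and, for homogeneous minor players, exactly when the finite population games are asymptotically solvable. We give a short proof of both results that quotes only textbook facts on ordinary differential equations. The Riccati system of each large finite game and the NCE Riccati system are shown to come from a single equation of fixed dimension, at different values of a parameter. The same proof extends the second equivalence to finitely many types of minor players whose proportions have positive limits.
\end{abstract}

\section{Introduction}

In a mean field game with a major player, one agent keeps a non-negligible influence while the number $N$ of minor agents grows. The LQ model is due to Huang \cite{H10}, and it can be approached in several ways. The NCE approach of \cite{H10} adds the mean of each subpopulation to the state and imposes consistency on the dynamics of these means. The master equations of Lasry and Lions \cite{LL18} describe value functions that depend on the distribution of the minor players. Asymptotic solvability, introduced by Huang and Zhou \cite{HZ20} and carried over to the major player model by Ma and Huang \cite{MH20}, requires the Riccati systems of all large finite games to have uniformly bounded solutions. A fourth, probabilistic approach \cite{CW17} is compared with the first by Firoozi \cite{F20}.

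The first three approaches were connected by Huang \cite{H21}. Theorems 3 and 4 of that paper identify the quadratic solutions of the master equations with the solutions of the NCE system. The proof evaluates seventeen terms of the master equations in block form and assembles them into a second system of ordinary differential equations (ODEs). Theorem 7 of \cite{H21} states that, with one type of minor player, NCE solvability is equivalent to asymptotic solvability. It rests on the main theorem of \cite{MH20}. There the large Riccati matrices are first shown to consist of nine distinct submatrices, which are rescaled by $1$, $N$ or $N^2$ to obtain nine limiting equations. In \cite{H21} the NCE system is then also expanded into nine equations, and the two lists are compared.

The purpose of this paper is to prove these theorems without those computations and without using any result of \cite{H21,MH20}. The underlying fact is that the average of an affine drift is its value at the mean. Applied to a general measure, this turns the master equations into the NCE system. Applied to an empirical measure, it reduces the finite game exactly to the closed-loop form of the NCE Riccati system, with two changes. The population weights are the empirical ones, and the gain of a minor player has one extra term, accounting for its effect on the mean of its own type. Both changes vanish as $N\to\infty$, so continuous dependence on a parameter finishes the proof. The number of types plays no role in this argument.

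Several ingredients have precedents. The plan of passing to a fixed dimension and then perturbing an ODE is that of \cite{HZ20,MH20}. Evaluating a mean field value function at an empirical measure is the method of \cite{CDLL19}, used with a major player in \cite{CCP20}; there it gives an approximate solution of the finite game. Exact solutions of finite LQ games in terms of a player's own state and the empirical mean appear in Carmona, Fouque and Sun \cite{CFS15}. In discrete time they appear in Arabneydi, Aghdam and Malham\'e \cite{AAM19}, who also discuss subpopulations and major-minor models. Fiechtner and Blanchet \cite{FB26} pass to the limit in a finite population Riccati equation of fixed dimension for a trading game. What we add is a form of the reduction in which the limit is the NCE system by construction, and in which the norm defining asymptotic solvability is controlled from both sides.

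Section \ref{sec:mod} states the model and the NCE system and records the averaging identity. Section \ref{sec:me} treats the master equations (Theorem \ref{thm:me}), and Section \ref{sec:as} treats asymptotic solvability (Theorem \ref{thm:as}). Section \ref{sec:con} contains closing comments.

{\it Notation:} We write $(a,b,\ldots)$ for the column obtained by stacking the vectors $a,b,\ldots$, and set $|v|_Q^2=v^\top Qv$ and $\|Z\|_{l_1}=\sum_{a,b}|Z_{ab}|$. The indices $\kappa,l$ range over $1,\ldots,K$, and $j$ ranges over $0,\ldots,K$. For $z=(z_1,\ldots,z_K)\in\R^{nK}$, the matrix $\me_\kappa$ is defined by $\me_\kappa z=z_\kappa$. For $p\in\R^K$ and a matrix $Z$ with $n$ columns, $Z^p=[p_1Z,\ldots,p_KZ]$.

\section{The Model and the NCE System}\label{sec:mod}

The major player has index $0$, and the minor players have indices $1\le i\le N$. Their states in $\R^n$ obey
\begin{align}
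dX_0&=(A_0X_0+B_0u_0+F_0X^{(N)})\,dt+D_0\,dW_0,\label{maj}\\
dX_i&=(A_{\theta_i}X_i+Bu_i+FX^{(N)}+GX_0)\,dt+D\,dW_i,\label{min}
\end{align}
where $X^{(N)}=\frac1N\sum_{i=1}^NX_i$, the $W_i$ are independent Brownian motions, and $\theta_i\in\{1,\ldots,K\}$ is the type of player $i$. We set $\theta_0=0$. The costs are
\begin{align*}
J_0={}&E\int_0^Te^{-\rho t}\big(|X_0-\Gamma_0X^{(N)}-\eta_0|_{Q_0}^2+|u_0|_{R_0}^2\big)dt\\
&+e^{-\rho T}E|X_0(T)-\Gamma_{0f}X^{(N)}(T)-\eta_{0f}|_{Q_{0f}}^2,\\
J_i={}&E\int_0^Te^{-\rho t}\big(|X_i-\Gamma_1X_0-\Gamma_2X^{(N)}-\eta|_{Q}^2+|u_i|_{R}^2\big)dt\\
&+e^{-\rho T}E|X_i(T)-\Gamma_{1f}X_0(T)-\Gamma_{2f}X^{(N)}(T)-\eta_{f}|_{Q_{f}}^2 .
\end{align*}
All coefficients are constant, with $\rho\ge0$, $Q_0,Q_{0f},Q,Q_f\ge0$ and $R_0,R>0$. Put $\cI_\kappa=\{i\le N:\theta_i=\kappa\}$, $N_\kappa=|\cI_\kappa|$ and $\pi^{(N)}_\kappa=N_\kappa/N$. As in \cite{H21}, we assume throughout:

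\medskip
({\bf A}) $\pi^{(N)}\to\pi$ as $N\to\infty$, and $\pi_\kappa>0$ for every $\kappa$.
\medskip

\noindent This is automatic when $K=1$. The initial states do not enter the equations studied below.

\subsection{The NCE equations}

The augmented states are $\xi_0=(x_0,z)$ for the major player and $\xi_\kappa=(y,x_0,z)$ for a minor player of type $\kappa$. Here $y$ is the minor player's own state and $z_l$ is the mean of type $l$. Blocks of matrices and vectors are numbered according to these decompositions. With population weights $p$, the running state costs are
\[
q_0^p(\xi_0)=|x_0-\Gamma_0^pz-\eta_0|_{Q_0}^2,\qquad
q_\kappa^p(\xi_\kappa)=|y-\Gamma_1x_0-\Gamma_2^pz-\eta|_Q^2 .
\]
Define the symmetric matrix $\bQ_j^p$ and the vector $\bar\eta_j^p$ by
\[
q_j^p(\xi)=\xi^\top\bQ_j^p\xi-2\xi^\top\bar\eta_j^p+q_j^p(0).
\]
The terminal data define $q_{jf}^p$, $\bQ_{jf}^p$ and $\bar\eta_{jf}^p$ in the same way. Let
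\[
\bB_0=[I_n,0]^\top B_0,\quad \bB_\kappa=[I_n,0,0]^\top B,\quad R_\kappa=R,\quad
\bS_j=\bB_jR_j^{-1}\bB_j^\top,\quad M=BR^{-1}B^\top .
\]

The NCE system of \cite{H10,H21} has unknowns $(P_j,s_j)_{0\le j\le K}$ and $(\overline A,\overline G,\overline m)$. It consists of the ODEs
\begin{align}
\rho P_j-\dot P_j&=P_j\bA_j+\bA_j^\top P_j-P_j\bS_jP_j+\bQ_j^\pi, & P_j(T)&=\bQ_{jf}^\pi,\label{P}\\
\rho s_j-\dot s_j&=(\bA_j^\top-P_j\bS_j)s_j+P_j\bM_j-\bar\eta_j^\pi, & s_j(T)&=-\bar\eta_{jf}^\pi,\label{s}
\end{align}
where
\begin{align*}
\bA_0&=\begin{bmatrix}A_0&F_0^\pi\\ \overline G&\overline A\end{bmatrix},&
\bM_0&=\begin{bmatrix}0\\ \overline m\end{bmatrix},\\
\bA_\kappa&=\begin{bmatrix}A_\kappa&[G\ \ F^\pi]\\0&\bA_0-\bS_0P_0\end{bmatrix},&
\bM_\kappa&=\begin{bmatrix}0\\ \bM_0-\bS_0s_0\end{bmatrix},
\end{align*}
together with the consistency conditions on the $\kappa$th block rows of $\overline A,\overline G,\overline m$:
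\begin{equation}\label{cons}
\begin{gathered}
\overline A_\kappa=(A_\kappa-MP_{\kappa,11})\me_\kappa+F^\pi-MP_{\kappa,13},\\
\overline G_\kappa=G-MP_{\kappa,12},\qquad
\overline m_\kappa=-Ms_{\kappa,1}.
\end{gathered}
\end{equation}
From now on we read \eqref{cons} as the definition of $(\overline A,\overline G,\overline m)$. Thus $\bA_j$ is an affine function of $P=(P_0,\ldots,P_K)$, and $\bM_j$ is a linear function of $s=(s_0,\ldots,s_K)$.

\begin{definition}
A solution of the NCE system is a pair $(P,s)$ that satisfies \eqref{P}--\eqref{s} on $[0,T]$.
\end{definition}

We use the following standard facts \cite[Chapters II and V]{Ha02}. Consider $\dot Y=\Phi(Y,\lambda)$, $Y(T)=\Psi(\lambda)$, where $Y$ and $\lambda$ lie in finite dimensional real vector spaces and $\Phi,\Psi$ are polynomial.
\begin{itemize}
\item[(O1)] For each $\lambda$ there is a maximal solution $Y^\lambda$, defined on an open interval containing $T$, and every solution is a restriction of it. If the left endpoint $\tau$ of this interval is finite, then $|Y^\lambda(t)|\to\infty$ as $t\downarrow\tau$.
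\item[(O2)] The set of $(t,\lambda)$ at which $Y^\lambda(t)$ is defined is open, and $(t,\lambda)\mapsto Y^\lambda(t)$ is $C^1$ on it.
\end{itemize}

\begin{lemma}\label{lem:nce}
The NCE system has at most one solution, and it has one if and only if \eqref{P} is solvable on $[0,T]$. Every solution of \eqref{P} consists of symmetric matrices.
\end{lemma}

\begin{proof}
Equation \eqref{P} is a polynomial ODE in $P$ alone. Its terminal value is symmetric and its vector field preserves symmetry, so (O1) gives uniqueness and symmetry. Given $P$, equation \eqref{s} is a linear ODE with continuous coefficients.
\end{proof}

\subsection{The closed-loop drift}

Take weights $p$ and any affine feedback laws $u_j(\xi_j)$, one for each $j$. The drifts of the individual players are
\begin{equation}\label{b}
\begin{aligned}
b_0(\xi_0)&=A_0x_0+F_0^pz+B_0u_0(\xi_0),\\
b_\kappa(y,\xi_0)&=A_\kappa y+Gx_0+F^pz+Bu_\kappa(y,\xi_0).
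\end{aligned}
\end{equation}
Since $b_\kappa$ is affine, every probability measure $\nu$ with mean $z_\kappa$ satisfies
\begin{equation}\label{avg}
\int b_\kappa(w,\xi_0)\,\nu(dw)=b_\kappa(z_\kappa,\xi_0).
\end{equation}
Accordingly, we define the drifts of the augmented states by
\begin{equation}\label{f}
f_0(\xi_0)=\big(b_0(\xi_0),b_1(z_1,\xi_0),\ldots,b_K(z_K,\xi_0)\big),\qquad
f_\kappa(\xi_\kappa)=\big(b_\kappa(y,\xi_0),f_0(\xi_0)\big).
\end{equation}

\begin{lemma}\label{lem:drift}
Let $P$ and $s$ be arbitrary, and take $p=\pi$ and $u_j=-R_j^{-1}\bB_j^\top(P_j\xi_j+s_j)$. Then
\[
f_j(\xi_j)=\bA_j\xi_j+\bM_j-\bS_j(P_j\xi_j+s_j).
\]
\end{lemma}

\begin{proof}
We have $Bu_\kappa=-M(P_{\kappa,11}y+P_{\kappa,12}x_0+P_{\kappa,13}z+s_{\kappa,1})$. Hence \eqref{cons} says precisely that $b_\kappa(z_\kappa,\xi_0)=\overline A_\kappa z+\overline G_\kappa x_0+\overline m_\kappa$. This gives the formula for $f_0$. Stacking $b_\kappa$ on top of $f_0$ gives the formula for $f_\kappa$.
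\end{proof}

\section{The Master Equations}\label{sec:me}

Let $\mu=(\mu_1,\ldots,\mu_K)$ consist of probability measures on $\R^n$ with finite second moments, and let $z_l$ be the mean of $\mu_l$. The unknowns are $V_0(t,x_0,\mu)$ and $V_\kappa(t,y,x_0,\mu)$. They determine the feedback laws
\[
\hat u_0=-\tfrac12R_0^{-1}B_0^\top\partial_{x_0}V_0,\qquad
\hat u_\kappa=-\tfrac12R^{-1}B^\top\partial_yV_\kappa
\]
and the operators
\begin{align*}
\cL_0\varphi&=\big(A_0x_0+F_0^\pi z+B_0\hat u_0(t,x_0,\mu)\big)^\top\partial_{x_0}\varphi
+\tfrac12\Tr(D_0D_0^\top\partial_{x_0x_0}\varphi),\\
\cL_\kappa^y\varphi&=\big(A_\kappa y+Gx_0+F^\pi z+B\hat u_\kappa(t,y,x_0,\mu)\big)^\top\partial_y\varphi
+\tfrac12\Tr(DD^\top\partial_{yy}\varphi),\\
\cL_{\rm mf}\varphi&=\sum_{l=1}^K\int\cL_l^w\big[\partial_{\mu_l}\varphi(\,\cdot\,;w)\big]\,\mu_l(dw).
\end{align*}
Here $\partial_{\mu_l}\varphi(\,\cdot\,;w)$ is the linear functional derivative $\delta\varphi/\delta\mu_l$, and $\cL_l^w$ is $\cL_l^y$ with $w$ in place of $y$. The master equations of \cite{H21} are
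\begin{equation}\label{ME}
\begin{aligned}
\rho V_0-\partial_tV_0&=(\cL_0+\cL_{\rm mf})V_0+q_0^\pi+|\hat u_0|_{R_0}^2, & V_0|_{t=T}&=q_{0f}^\pi,\\
\rho V_\kappa-\partial_tV_\kappa&=(\cL_\kappa^y+\cL_0+\cL_{\rm mf})V_\kappa+q_\kappa^\pi+|\hat u_\kappa|_R^2,\quad & V_\kappa|_{t=T}&=q_{\kappa f}^\pi .
\end{aligned}
\end{equation}
A {\it quadratic solution} is a solution on $[0,T]$ of the form
\begin{equation}\label{quad}
V_j=\xi_j^\top P_j(t)\xi_j+2s_j(t)^\top\xi_j+r_j(t),\qquad 0\le j\le K,
\end{equation}
with differentiable coefficients and symmetric $P_j$.

\begin{theorem}\label{thm:me}
The master equations \eqref{ME} have a quadratic solution if and only if the NCE system has a solution. In that case both solutions are unique, and the coefficients $(P,s)$ in \eqref{quad} are the NCE solution.
\end{theorem}

\begin{proof}
Let $V$ be any family of the form \eqref{quad}, and put $g_j=P_j\xi_j+s_j$. The gradient of $V_j$ in $\xi_j$ is $2g_j$. So $\hat u_j$ is the feedback law of Lemma \ref{lem:drift}, and $|\hat u_j|_{R_j}^2=g_j^\top\bS_jg_j$.

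Since $V_j$ depends on $\mu_l$ only through $z_l$, we have $\partial_{\mu_l}V_j(\,\cdot\,;w)=w^\top\partial_{z_l}V_j$, up to a term independent of $w$. By \eqref{avg},
\[
\cL_{\rm mf}V_j=\sum_{l=1}^K b_l(z_l,\xi_0)^\top\partial_{z_l}V_j .
\]
The drift terms in \eqref{ME} therefore add up to $2g_j^\top f_j$. The trace terms add up to a function $c_j(t)$, which is linear in $P_j(t)$ and independent of $\xi_j$. By Lemma \ref{lem:drift}, the $j$th right hand side of \eqref{ME} equals
\[
2g_j^\top(\bA_j\xi_j+\bM_j)-g_j^\top\bS_jg_j+q_j^\pi(\xi_j)+c_j
=\xi_j^\top\alpha_j\xi_j+2\xi_j^\top\beta_j+\gamma_j ,
\]
where $\alpha_j$ and $\beta_j$ are the right hand sides of \eqref{P} and \eqref{s}, and
\[
\gamma_j=2s_j^\top\bM_j-s_j^\top\bS_js_j+q_j^\pi(0)+c_j .
\]
The matrix $\alpha_j$ is symmetric, and $\xi_j$ takes all values (use Dirac measures). Hence $V$ solves \eqref{ME} if and only if $(P,s)$ solves \eqref{P}--\eqref{s} and
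\[
\rho r_j-\dot r_j=\gamma_j,\qquad r_j(T)=q_{jf}^\pi(0).
\]
Given $(P,s)$, these scalar linear equations have exactly one solution on $[0,T]$. Lemma \ref{lem:nce} supplies the symmetry and the uniqueness of the NCE solution, and the theorem follows.
\end{proof}

\begin{remark}
Theorem \ref{thm:me} contains Theorems 3 and 4 of \emph{\cite{H21}}. Its proof also shows that $\hat u_j=-R_j^{-1}\bB_j^\top(P_j\xi_j+s_j)$, which is the NCE feedback law.
\end{remark}

\section{Asymptotic Solvability}\label{sec:as}

\subsection{The Riccati system of the finite game}

Let $\mx=(x_0,\ldots,x_N)$, and write the joint drift in \eqref{maj}--\eqref{min} as $\mA\mx+\sum_{k=0}^N\mB_ku_k$. Let $\mQ_i$ and $\mQ_{if}$ be the symmetric matrices of the quadratic parts, in $\mx$, of the running and terminal state costs of player $i$, without the discount factor. Put $\mS_i=\mB_iR_{\theta_i}^{-1}\mB_i^\top$. The feedback Nash Riccati system of \cite{H21,MH20} is
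\begin{equation}\label{big}
\rho\mP_i-\dot\mP_i=\mP_i\Big(\mA-\sum_{k=0}^N\mS_k\mP_k\Big)+\Big(\mA^\top-\sum_{k=0}^N\mP_k\mS_k\Big)\mP_i+\mP_i\mS_i\mP_i+\mQ_i,
\end{equation}
with $\mP_i(T)=\mQ_{if}$, for $0\le i\le N$. By (O1) it has at most one solution on any interval $[t,T]$. For symmetric matrices $\mP_i$ it reads
\begin{equation}\label{bigcl}
\rho\mP_i-\dot\mP_i=\mP_i\mC+\mC^\top\mP_i+\mH_i^\top R_{\theta_i}\mH_i+\mQ_i,
\end{equation}
where $\mH_i=-R_{\theta_i}^{-1}\mB_i^\top\mP_i$ is the gain of player $i$ and $\mC=\mA+\sum_{k=0}^N\mB_k\mH_k$ is the closed-loop matrix.

Let $i_j$ be the first index with $\theta_{i_j}=j$.

\begin{definition}\label{def:as}
The sequence of games is asymptotically solvable if there are $N_0$ and $c$ such that, for every $N\ge N_0$, the system \eqref{big} has a solution on $[0,T]$ and
\[
\sum_{j=0}^K\|\mP_{i_j}(t)\|_{l_1}\le c,\qquad 0\le t\le T.
\]
\end{definition}

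For $K=1$ the sum is $\|\mP_0(t)\|_{l_1}+\|\mP_1(t)\|_{l_1}$, and this is the definition used in \cite{H21,MH20}.

\subsection{One equation for all population sizes}

Fix a parameter $\lambda=(p,\varepsilon)\in\R^K\times\R^K$. For a tuple $P$ of symmetric matrices, define
\[
\bB_0^\varepsilon=\bB_0,\qquad
\bB_\kappa^\varepsilon=[I_n,\,0,\,\varepsilon_\kappa\me_\kappa]^\top B,\qquad
H_j=-R_j^{-1}(\bB_j^\varepsilon)^\top P_j .
\]
With weights $p$ and feedback laws $u_j=H_j\xi_j$, the drifts \eqref{f} are linear, say $f_j(\xi_j)=C_j\xi_j$. Consider the following ODE on symmetric tuples:
\begin{equation}\label{red}
\rho P_j-\dot P_j=P_jC_j+C_j^\top P_j+H_j^\top R_jH_j+\bQ_j^p,\qquad P_j(T)=\bQ_{jf}^p .
\end{equation}
Its vector field and terminal value are polynomial in $(P,\lambda)$. Denote its maximal solution by $P^\lambda$. The relevant parameters are
\[
\lambda_N=\big(\pi^{(N)},(1/N_1,\ldots,1/N_K)\big),\qquad \lambda_\infty=(\pi,0).
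\]
By ({\bf A}), $\lambda_N\to\lambda_\infty$, and all $N_\kappa\ge2$ for large $N$.

At $\lambda=\lambda_\infty$ we have $H_j^\top R_jH_j=P_j\bS_jP_j$, and Lemma \ref{lem:drift} with $s=0$ gives $C_j=\bA_j-\bS_jP_j$. So \eqref{red} is then \eqref{P}. By Lemma \ref{lem:nce},
\begin{equation}\label{crit}
\text{the NCE system has a solution if and only if $P^{\lambda_\infty}$ is defined on $[0,T]$.}
\end{equation}

At $\lambda=\lambda_N$, equation \eqref{red} solves the finite game. To state this, let $L_i$ be the matrix that extracts the augmented state of player $i$:
\[
L_0\mx=(x_0,z(\mx)),\qquad L_i\mx=(x_i,x_0,z(\mx))\quad(i\ge1),\qquad
z_\kappa(\mx)=\frac1{N_\kappa}\sum_{k\in\cI_\kappa}x_k .
\]

\begin{lemma}\label{lem:lift}
Suppose that $N_\kappa\ge2$ for every $\kappa$.

\emph{i)} If $P$ solves \eqref{red} with $\lambda=\lambda_N$ on $[t,T]$, then the matrices $\mP_i=L_i^\top P_{\theta_i}L_i$, $0\le i\le N$, solve \eqref{big} on $[t,T]$.

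\emph{ii)} For every $i$ and every matrix $Z$ of the size of $P_{\theta_i}$,
\[
\|L_i^\top ZL_i\|_{l_1}\le\|Z\|_{l_1}\le9\,\|L_i^\top ZL_i\|_{l_1}.
\]
\end{lemma}

\begin{proof}
i) Write $\lambda_N=(p,\varepsilon)$. For $i\in\cI_\kappa$, moving $x_i$ by $Bv$ moves $z_\kappa(\mx)$ by $Bv/N_\kappa$, whereas moving $x_0$ leaves $z(\mx)$ unchanged. Thus $L_i\mB_i=\bB_{\theta_i}^\varepsilon$ for all $0\le i\le N$, and so
\begin{equation}\label{id1}
\mH_i=H_{\theta_i}L_i .
\end{equation}
Since $\frac1N\sum_{k=1}^Nx_k=\sum_\kappa p_\kappa z_\kappa(\mx)$, the state costs of player $i$ are $q_{\theta_i}^p(L_i\mx)$ and $q_{\theta_if}^p(L_i\mx)$. Hence
\begin{equation}\label{id2}
\mQ_i=L_i^\top\bQ_{\theta_i}^pL_i,\qquad \mQ_{if}=L_i^\top\bQ_{\theta_if}^pL_i .
\end{equation}
For the same reason, and by \eqref{id1} and \eqref{b}, block $0$ of $\mC\mx$ is $b_0(L_0\mx)$, and block $k\in\cI_\kappa$ is $b_\kappa(x_k,L_0\mx)$. By \eqref{avg}, the average of the latter over $\cI_\kappa$ is $b_\kappa(z_\kappa(\mx),L_0\mx)$. In view of \eqref{f}, this means $L_i\mC\mx=f_{\theta_i}(L_i\mx)$, that is,
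\begin{equation}\label{id3}
L_i\mC=C_{\theta_i}L_i .
\end{equation}
Now take $j=\theta_i$ in \eqref{red}, and multiply by $L_i^\top$ on the left and by $L_i$ on the right. By \eqref{id1}--\eqref{id3}, the result is \eqref{bigcl} with its terminal condition.

ii) If the absolute values in each row of a matrix $U$ sum to at most $a$, the triangle inequality gives $\|U^\top YU\|_{l_1}\le a^2\|Y\|_{l_1}$ for all $Y$. For $L_i$ we may take $a=1$, which proves the first inequality.

For the second, we construct a right inverse $U_i$ of $L_i$. Given an augmented state, place the major player at $x_0$ and all players of type $l$ at $z_l$. If $i\in\cI_\kappa$, modify this by placing player $i$ at $y$ and the other players of type $\kappa$ at $(N_\kappa z_\kappa-y)/(N_\kappa-1)$. As $(N_\kappa+1)/(N_\kappa-1)\le3$, we may take $a=3$ for $U_i$. It remains to note that $Z=U_i^\top(L_i^\top ZL_i)U_i$.
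\end{proof}

\begin{theorem}\label{thm:as}
Let $K\ge1$ and assume \emph{({\bf A})}. The NCE system has a solution if and only if the sequence of games is asymptotically solvable. In that case the NCE solution $(P,s)$ satisfies
\begin{equation}\label{rate}
\max_{0\le i\le N}\ \sup_{0\le t\le T}\big\|\mP_i(t)-L_i^\top P_{\theta_i}(t)L_i\big\|_{l_1}
=O\big(N^{-1}+|\pi^{(N)}-\pi|\big).
\end{equation}
\end{theorem}

\begin{proof}
We use the criterion \eqref{crit}. Suppose that $P^{\lambda_\infty}$ is defined on $[0,T]$. By (O2), for $\lambda$ in a small closed ball around $\lambda_\infty$ the solution $P^\lambda$ is defined on $[0,T]$, and it is bounded and Lipschitz in $\lambda$, uniformly in $t$. This ball contains $\lambda_N$ for large $N$. Lemma \ref{lem:lift} then gives asymptotic solvability. It also gives \eqref{rate}, because $|\lambda_N-\lambda_\infty|=O(N^{-1}+|\pi^{(N)}-\pi|)$.

Conversely, suppose that the games are asymptotically solvable with bound $c$. Let $t\in[0,T]$ be any time at which $P^{\lambda_\infty}$ is defined. By (O2), $P^{\lambda_N}$ is defined on $[t,T]$ for large $N$, and $P^{\lambda_N}(t)\to P^{\lambda_\infty}(t)$. By Lemma \ref{lem:lift} i) and uniqueness for \eqref{big}, we have $\mP_i(t)=L_i^\top P_{\theta_i}^{\lambda_N}(t)L_i$. Lemma \ref{lem:lift} ii) now yields
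\[
\sum_{j=0}^K\|P_j^{\lambda_\infty}(t)\|_{l_1}=\lim_{N\to\infty}\sum_{j=0}^K\|P_j^{\lambda_N}(t)\|_{l_1}\le9c .
\]
This bound does not depend on $t$. By (O1), $P^{\lambda_\infty}$ is defined on all of $[0,T]$.
\end{proof}

\begin{remark}
For $K=1$, the equivalence in Theorem \ref{thm:as} is Theorem 7 of \emph{\cite{H21}}. The proof needs no prior knowledge of the shape of $\mP_i$, since it exhibits one solution and appeals to uniqueness. The nine submatrices and the three scales found in \emph{\cite{MH20}} appear when $L_0^\top P_0^{\lambda_N}L_0$ and $L_1^\top P_1^{\lambda_N}L_1$ are multiplied out.
\end{remark}

\section{Conclusion}\label{sec:con}

For the finite horizon LQ model under ({\bf A}), three properties are equivalent: solvability of the NCE system, existence of a quadratic solution of the master equations, and asymptotic solvability. Each holds exactly when the solution of \eqref{red} at $\lambda=(\pi,0)$ does not blow up on $[0,T]$. Both equivalences come from the averaging identity \eqref{avg}. As in \cite{H21}, no claim is made about non-quadratic solutions of the master equations.

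\end{document}
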